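# Batch Mode Active Learning with Matérn Kernels: The Exact Asymptotic Error and the Number of Batches It Takes

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeling examples in batches saves retraining, but it is not known how much accuracy a kernel classifier gives up in return. We answer this question asymptotically for Bayesian kernel logistic regression. The prior is a Matérn process of known smoothness $\nu>1$ on the torus of dimension $d\ge2$, any point may be queried, and the results hold on the event that the decision boundary is regular. We show that the least excess classification error attainable with $k$ fully sequential queries is $(c(f)+o(1))k^{-2\nu/(2\nu+d-1)}$ in probability, where $c(f)$ is an explicit functional of the latent function. A batch algorithm that greedily minimizes a Fisher information ratio attains this error, including the constant, whenever the number of batches exceeds
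$$r_0=\log\frac{2\nu+d-1}{\nu-1}\Big/\log\frac{2\nu+d}{\nu}.$$
With fewer than $r_0$ batches, every learner loses a power of $k$. For $\nu\ge4/3$, two batches are therefore necessary and sufficient. We also show that the queries of every asymptotically optimal learner converge to the same explicit distribution.

## 1. Introduction

A sequential active learner retrains its classifier after each label. This is impractical when labels come from experts who annotate many examples at a sitting. Hoi et al. (2006) therefore proposed choosing a whole batch for kernel logistic regression by greedily optimizing a surrogate of a smoothed Fisher information ratio. They observed that the chosen examples are uncertain, unlike one another, and representative of the pool.

Their guarantee concerns the surrogate, so it leaves open the questions that motivate the method. How small can the *classification error* be made? How many batches are needed to match a sequential learner? How should uncertainty, diversity and representativeness be weighed? Finite-dimensional asymptotics do not settle these questions, because the effective number of parameters of a kernel model grows with the number of labels.

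In this paper we answer all three for a correctly specified Matérn prior of smoothness $\nu>1$, with a regular decision boundary and a budget tending to infinity. We find the optimal error of sequential learning with its exact constant, and we attain it with a fixed number of batches. The algorithm uses a vanishing fraction of its labels to locate the boundary. It spends the rest on one batch chosen by a Fisher information ratio whose target is the boundary. We also determine the optimal exponent for every smaller number of batches, and the limiting query distribution of every optimal learner.

Section 2 discusses earlier work, and Section 3 defines the model and the selection criterion. The algorithm is in Section 4 and the theorems are in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2. Related Work

The Fisher information ratio was brought to active learning by Zhang and Oles (2000). Chaudhuri et al. (2015) proved that two stages attain the optimal ratio for the log loss in finite-dimensional models. Gentile et al. (2022) obtained classification rates for batch learning in linear and logistic models. Mussmann (2026) bounded the approximation ratio of greedy selection in Bayesian linear regression. Our greedy step is a version of the procedure of Wynn (1970).

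In nonparametric active classification, rates are known (Castro & Nowak, 2008; Minsker, 2012; Locatelli et al., 2018). Our sequential exponent is the minimax exponent that Castro and Nowak found for boundaries of smoothness $\nu$ when the regression function crosses $1/2$ linearly. Refining an estimated boundary in stages appears in Castro et al. (2005), and recursions like our Eqn. (4) arise for batched bandits (Perchet et al., 2016; Jiang & Ma, 2024). To our knowledge, the exact constant, the exact number of batches and the optimal query distribution have not been determined before for nonparametric active classification. Our results are statements under the prior, whereas those rates are minimax.

For Gaussian process regression, Picheny et al. (2010) proposed minimizing the posterior variance integrated near a level set, and our criterion is of this kind. The related theory gives consistency (Bect et al., 2019) and error bounds (Shekhar & Javidi, 2019). Optimal design densities for regression are classical (Müller, 1984; Ritter, 2000; Efromovich, 2008). We also borrow the expansion of excess error as a surface integral (see Samworth, 2012), equivalent kernels (Silverman, 1984), and the duality of optimal design (Kiefer & Wolfowitz, 1960).

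## 3. A Framework of Kernel Batch Mode Active Learning

Examples lie on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, where $d\ge2$, and we put $m=d-1$. They have a known, continuous, positive density $p$. The latent function $f$ is a centered Gaussian process with known covariance
$$K(x,x')=\sum_{j\in\mathbb Z^d}\lambda_je^{2\pi ij\cdot(x-x')},\qquad \lambda_j=\lambda_{-j}>0,\qquad \lambda_j|2\pi j|^{2\nu+d}\to1\ \text{ as }|j|\to\infty,$$
where $\nu>1$. The periodic Matérn kernel, normalized in this way, is the main example. We write $\mathcal H$ for the reproducing kernel Hilbert space, $\|\cdot\|$ for its norm, and $K_x=K(x,\cdot)$.

A query at $x$ returns a positive label with probability $\sigma(f(x))$, where $\sigma(u)=1/(1+e^{-u})$. Labels are independent given $f$, including those of repeated queries. A *learner* makes $k$ queries anywhere in $\mathbb T$ and outputs a measurable classifier. Each query may depend on earlier labels and on private randomness. An *$r$-batch learner* receives its labels in $r$ groups, whose sizes may also be chosen adaptively. The excess error of the output is
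$$\mathcal E=\int_{\{\text{output}\,\ne\,\operatorname{sign}f\}}|2\sigma(f(x))-1|\,p(x)\,dx .$$

Let $\Gamma_f=\{f=0\}$. We call $f\in C^1(\mathbb T)$ *regular* if $\Gamma_f$ is nonempty and $\nabla f$ does not vanish on it. The regular functions form an open set $\mathcal R$ of positive prior probability. If $\nu>2d/(d+1)$, then almost surely $f$ is either regular or has no zero (Appendix A). A statement made "on $\mathcal R$" is conditional on $f\in\mathcal R$.

Displacing the boundary by a small distance $\Delta$ costs about $p|\nabla f|\Delta^2/4$ per unit area. The relevant loss is therefore the squared error in $f$, integrated against the measure
$$P_f=a_f(z)\,dz\quad\text{on }\Gamma_f,\qquad a_f=\frac{p}{4|\nabla f|},$$
where $dz$ is surface measure. Lemma 3 makes this precise.

A label on the boundary has Fisher information $\frac14K_x\otimes K_x$. Given a regular estimate $g$ of $f$ and a distribution $q$ on $\Gamma_g$, we define
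$$I_p=\int K_x\otimes K_x\,dP_g(x),\qquad I_q=\frac14\int K_x\otimes K_x\,dq(x)+\delta M. \tag{1}$$
The operator $M$ and the number $\delta$ are specified in Section 4. For a multiset $S$, let $I_q(S)$ be $I_q$ with $q$ uniform on $S$. Our selection criterion is $\operatorname{tr}(I_q(S)^{-1}I_p)$. It has the form used by Hoi et al. (2006), but $I_p$ now measures the curvature of the classification error in place of that of the log loss.

Finally, we define the constants in our results. For $\omega\in\mathbb R^m\setminus\{0\}$, let
$$\Theta(\omega)=\frac1{2\pi}\int_{\mathbb R}(|\omega|^2+t^2)^{-\nu-d/2}dt,\qquad C_0=\frac1{(2\pi)^m}\int_{\mathbb R^m}\frac{\Theta}{1+\Theta}\,d\omega,\qquad \gamma=\frac{2\nu}{2\nu+m}. \tag{2}$$
For regular $f$, let
$$c(f)=4^\gamma C_0\Big(\int_{\Gamma_f}a_f^{1/(1+\gamma)}dz\Big)^{1+\gamma},\qquad q_f=\frac{a_f^{1/(1+\gamma)}}{\int_{\Gamma_f}a_f^{1/(1+\gamma)}dz}. \tag{3}$$
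We use $q_f$ both for this density and for the probability measure that it defines on $\Gamma_f$.

## 4. A Greedy Algorithm for Batch Mode Active Learning

The algorithm refines the boundary through scales determined by
$$b_0=0,\qquad b_t=\min\Big\{\frac{1+\nu b_{t-1}}{2\nu+d},\ b_*\Big\},\qquad b_*=\frac1{2\nu+m}. \tag{4}$$
Solving the recursion gives
$$b_t=\min\Big\{\frac{1-(\nu/(2\nu+d))^t}{\nu+d},\ b_*\Big\}.$$
With $r_0$ as in the abstract, it follows that
$$r<r_0\iff b_r<b_*,\qquad\qquad r>r_0\iff \nu b_{r-1}>b_*. \tag{5}$$

Put $\ell_t=1/\lceil k^{b_t}/\log k\rceil$ and $e_t=\ell_t^\nu\log^2k$. The *grid at scale $\ell$ around a set $A$* is the following multiset. Divide $\mathbb T$ into cubes of side $\ell$ and keep those within distance $\ell$ of $A$. In each kept cube, take a product grid with $\lfloor\nu\rfloor+1$ equally spaced nodes per axis. Repeat every node $\lceil\ell^{-2\nu}\rceil$ times.

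---

- **Initialize** $A_0=\mathbb T$.
- **For** $t=1,\dots,r$:
  - Let $G_t$ be the grid at scale $\ell_t$ around $A_{t-1}$. Replace it by $\emptyset$ if $|G_t|>k/(2r)$.
  - **If** $t<r$, label $G_t$.
  - **If** $t=r$, set $g=\hat f_{r-1}$, $n=k-\sum_{u\le r}|G_u|$, $\delta=1/n$ and $M=\mathrm{Id}+\frac14\sum_{x\in G_r}K_x\otimes K_x$. Starting from $S=\emptyset$, add $n$ times a point $x\in\Gamma_g$ that minimizes $\operatorname{tr}(I_q(S\cup x)^{-1}I_p)$. Label $G_r$ and $S$ together.
  - Let $\hat f_t$ be the posterior mean, and set $A_t=\{x\in A_{t-1}:|\hat f_t(x)|\le e_t\}$.
- **Output** $\operatorname{sign}\hat f_r$.

*Figure 1.* The $r$-batch algorithm. If $r=1$ or $g$ is not regular, $S$ consists of $n$ arbitrary points.

---

The greedy step has a guarantee for the Fisher information ratio itself.

**Proposition 1.** *Suppose that $g$ is regular, $n\ge2$, and $\frac14\langle K_x,M^{-1}K_x\rangle\le\Lambda$ on $\Gamma_g$. Then the greedy batch satisfies*
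$$\operatorname{tr}(I_q(S)^{-1}I_p)\le\Big(\frac1n\sum_{j=1}^{n-1}\frac{j}{j+1+\Lambda n}\Big)^{-1}\inf_q\operatorname{tr}(I_q^{-1}I_p),$$
*where $q$ ranges over distributions on $\Gamma_g$. The factor tends to $1$ as $n\to\infty$ and $\Lambda\to0$.*

## 5. Theoretical Result

All statements refer to the model of Section 3, with $k\to\infty$ and $d,K,p,r$ fixed. Learners may depend on $k$.

### 5.1. The Optimal Error

**Theorem 1.** *For every learner, including fully sequential ones, and every $\varepsilon>0$,*
$$\Pr\big(f\in\mathcal R,\ k^\gamma\mathcal E<c(f)-\varepsilon\big)\to0 .$$

**Theorem 2.** *On $\mathcal R$, the algorithm in Figure 1 has $\mathcal E=O_P(k^{-2\nu b_r}\log^{2\nu+4}k)$. If $r>r_0$, then $k^\gamma\mathcal E\to c(f)$ in probability on $\mathcal R$.*

### 5.2. The Number of Batches

**Theorem 3.** *For every $r$-batch learner and every $\varepsilon>0$, there is $c>0$ such that*
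$$\limsup_{k\to\infty}\Pr\big(f\in\mathcal R,\ \mathcal E<ck^{-2\nu b_r}\big)\le\varepsilon .$$

Thus $2\nu b_r$ is the optimal exponent with $r$ batches. By (5), it is smaller than $\gamma=2\nu b_*$ exactly when $r<r_0$.

We always have $r_0>1$, so one batch, and in particular random sampling, loses a power of $k$. We have $r_0<2$ exactly when $\nu>1+1/(2\nu+d-1)$, which holds for all $d\ge2$ when $\nu\ge4/3$. As $\nu\downarrow1$, the required number of batches grows like $\log(1/(\nu-1))$. If $r_0$ is an integer and $r=r_0$, our results determine the exponent but not the constant.

### 5.3. The Optimal Queries

Let $\hat q_k$ be the empirical distribution of a learner's $k$ queries.

**Theorem 4.** *If a learner satisfies $k^\gamma\mathcal E\to c(f)$ in probability on $\mathcal R$, then $\hat q_k\to q_f$ weakly, in probability on $\mathcal R$.*

**Remark.** In this model, the three properties noted by Hoi et al. (2006) are necessary for optimality, in the following forms.

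- *Uncertainty.* All but a vanishing fraction of the queries approach the decision boundary.
- *Diversity.* Their limiting distribution has a positive density on the whole boundary.
- *Representativeness.* That density is proportional to $(p/|\nabla f|)^{(2\nu+d-1)/(4\nu+d-1)}$.

The last exponent lies strictly between $1/2$ and $1$. By the coarea formula, sampling from $p$ within a thin band $\{|f|\le\epsilon\}$ gives exponent $1$. That rule is therefore suboptimal unless $p/|\nabla f|$ is constant on the boundary.

## 6. Conclusion

For kernel logistic regression under a Matérn prior with $\nu>1$ and a regular boundary, any fixed number of batches above $r_0$ is asymptotically as accurate as retraining after every label. Any number below $r_0$ is polynomially worse. The optimum is attained by greedy minimization of a Fisher information ratio aimed at the boundary. We have not treated $\nu\le1$, singular boundaries, finite pools, the Gaussian kernel or a misspecified prior.

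## Appendix

We write $\mathcal D$ for the learner's queries, labels and private randomness. Since queries depend on $f$ only through earlier labels, the posterior is proportional to the prior times the logistic likelihood. The abbreviation "w.h.p." means with probability tending to one. Constants $c,C$ may change from line to line, but they do not depend on $k$.

### A. The prior and the posterior

Fix $0<\alpha<\min\{1,\nu-1\}$. By the theorems of Kolmogorov and Fernique, $f\in C^{1,\alpha}$ and $\mathbb E\exp\|f\|_{C^{1,\alpha}}<\infty$. The prior has full support in $C^1$, because $\mathcal H$ contains the trigonometric polynomials. Hence $\Pr(\mathcal R)>0$.

If $f$ and $\nabla f$ vanish together somewhere, then some node of a grid of mesh $\rho$ has $|f|\le C\|f\|_{C^{1,\alpha}}\rho^{1+\alpha}$ and $|\nabla f|\le C\|f\|_{C^{1,\alpha}}\rho^\alpha$. The vector $(f(x),\nabla f(x))$ has a bounded density. On a bounded set of $C^{1,\alpha}$, this event therefore has probability $O(\rho^{1+\alpha+\alpha d-d})$. When $\nu>2d/(d+1)$, we can choose $\alpha$ to make the exponent positive, which proves the claim in Section 3.

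For a finite measure $\mu$, define
$$v_\mu(x)=\sup_{h\in\mathcal H}\Big\{2h(x)-\|h\|^2-\int h^2d\mu\Big\}=\sup_{h\ne0}\frac{h(x)^2}{\|h\|^2+\int h^2d\mu}. \tag{6}$$
Let $\mu_{\mathcal D}$ put mass $1/4$ on each query $x_i$.

**Lemma 1.** *For any learner, $\operatorname{Var}(f(x)\mid\mathcal D)\ge v_{\mu_{\mathcal D}}(x)$. Moreover, if $P$ is a finite measure determined by $\mathcal D$ and $T,u>0$, then*
$$\Pr\Big(\int f^2dP\le\int v_{\mu_{\mathcal D}+TP}\,dP-u\ \Big|\ \mathcal D\Big)\le e^{-Tu/2}.$$

**Proof.** Fix $\mathcal D$ and let $Q=\int f^2dP$. For $0\le t\le T$, let $\Phi_t$ be the negative log likelihood plus $tQ/2$. Let $\mathbb E_t$ be expectation under the prior reweighted by $e^{-\Phi_t}$.

For $h\in\mathcal H$, put $Z=\langle h,f\rangle+\partial_h\Phi_t$, where $\langle h,f\rangle$ is the Gaussian variable associated with $h$. Gaussian integration by parts gives $\mathbb E_t[FZ]=\mathbb E_t[\partial_hF]$ for $F=1$, $f(x)$ and $Z$. Since $\sigma'\le1/4$,
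$$\mathbb E_tZ=0,\qquad\mathbb E_t[f(x)Z]=h(x),\qquad\mathbb E_tZ^2\le\|h\|^2+\int h^2\,d(\mu_{\mathcal D}+tP).$$
Expanding $\operatorname{Var}_t(f(x)-Z)\ge0$ yields $\operatorname{Var}_tf(x)\ge v_{\mu_{\mathcal D}+tP}(x)$. The case $t=0$ is the first claim. Since $v_\mu$ decreases in $\mu$,
$$\frac d{dt}\log\mathbb E_0e^{-tQ/2}=-\frac12\mathbb E_tQ\le-\frac12\int v_{\mu_{\mathcal D}+TP}\,dP .$$
Integrate over $[0,T]$ and apply Markov's inequality to $e^{-TQ/2}$. ∎

**Lemma 2.** *Let $F$ be a bounded linear functional on $C^1$, determined by $\mathcal D$. The posterior law of $Ff$ is log-concave, and*
$$\operatorname{Var}(Ff\mid\mathcal D)\le\sup_{h\ne0}\frac{(Fh)^2}{\|h\|^2+\sum_iw_ih(x_i)^2},\qquad \frac1{w_i}=\mathbb E[2+2\cosh f(x_i)\mid\mathcal D].$$

**Proof.** Write $Ff=\phi\cdot\zeta$ and $f(x_i)=\phi_i\cdot\zeta$, where $\zeta$ is a finite-dimensional standard Gaussian vector under the prior. The negative log posterior of $\zeta$ has Hessian $I+\sum_i\sigma'(f(x_i))\phi_i\phi_i^\top$. The posterior is thus log-concave, and so are its marginals.

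The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}(\phi\cdot\zeta)\le\mathbb E[\phi^\top(\nabla^2V)^{-1}\phi]$ under a density $e^{-V}$ with $\nabla^2V\succ0$. Here
$$\phi^\top(\nabla^2V)^{-1}\phi=\min_\beta\Big\{\Big|\phi-\sum_i\beta_i\phi_i\Big|^2+\sum_i\frac{\beta_i^2}{\sigma'(f(x_i))}\Big\}.$$
The expected minimum is at most the minimum of the expectations. Since $1/\sigma'=2+2\cosh$, the latter equals $\phi^\top(I+\sum_iw_i\phi_i\phi_i^\top)^{-1}\phi$, which is the stated supremum. ∎

We use two facts about a log-concave variable $X$ with standard deviation $s>0$ (Lovász & Vempala, 2007). Its density is at most $1/s$, and $\Pr(|X-\mathbb EX|>us)\le e^{1-u}$.

For $H\in C_c^\infty(\mathbb R^d)$, let $\|H\|_*^2=(2\pi)^{-d}\int|\xi|^{2\nu+d}|\hat H|^2d\xi$. The formula $\|h\|^2=\sum_j|\hat h(j)|^2/\lambda_j$ and convergence of Riemann sums give
$$\|H(R(\cdot-x)/\ell)\|^2=(1+o(1))\,\ell^{-2\nu}\|H\|_*^2\qquad(\ell\to0), \tag{7}$$
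uniformly in $x$ and in the rotation $R$. Inserting a bump of height one and radius $\rho/4$ into (6), we obtain
$$v_\mu(x)\ge\frac{c\rho^{2\nu}}{1+\rho^{2\nu}\mu(B(x,\rho))},\qquad0<\rho\le1. \tag{8}$$

### B. Reduction to a quadratic loss

**Lemma 3.** *Let $f_0\in\mathcal R$, $\Gamma=\Gamma_{f_0}$ and $0<\eta<1/4$. There are a $C^1$ unit vector field $\mathbf n$ on $\Gamma$, a number $t_0\in(0,\eta]$ and an open $C^1$ ball $U\subset\mathcal R$ around $f_0$ with the properties below. Let $\mathcal T$ be the set of $\eta$-Lipschitz maps $\tau:\Gamma\to[-t_0,t_0]$, for the intrinsic metric of $\Gamma$. Put $x_\tau(z)=z+\tau(z)\mathbf n(z)$, let $P_\tau$ be the image of $P_{f_0}$ under $x_\tau$, and put $Q(\tau)=\int f^2dP_\tau$.*

*(a) The map $(z,t)\mapsto z+t\mathbf n(z)$ is a diffeomorphism from $\Gamma\times[-t_0,t_0]$ onto its image, and $x_\tau-\mathrm{id}$ is $2\eta$-Lipschitz for $\tau\in\mathcal T$.*

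*(b) Each $g\in U$ has $\Gamma_g=x_{\tau_g}(\Gamma)$ for some $\tau_g\in\mathcal T$. Up to factors in $[1-\eta,1+\eta]$, we have $P_g=P_{\tau_g}$, $c(g)=c(f_0)$ and $g(z+t\mathbf n(z))=|\nabla f_0(z)|(t-\tau_g(z))$, and $q_g$ is the image of $q_{f_0}$ under $x_{\tau_g}$.*

*(c) Every classifier determines some $\hat\tau\in\mathcal T$ such that $\mathcal E\ge(1-\eta)Q(\hat\tau)$ whenever $f\in U$. If $f,g\in U$, the classifier $\operatorname{sign}g$ has $\mathcal E\le(1+\eta)Q(\tau_g)$.*

**Proof.** Choose $\mathbf n$ uniformly close to $\nabla f_0/|\nabla f_0|$, then $t_0$ small, and then $U$ small. Part (a) follows from the inverse function theorem and compactness, once $t_0\operatorname{Lip}(\mathbf n)\le\eta$.

These choices make the Jacobian on the tube arbitrarily close to $1$. They also make $p$ and $\nabla g$ at $z+t\mathbf n(z)$ arbitrarily close to $p(z)$ and $\nabla f_0(z)$, uniformly over $g\in U$. Outside the open tube, $g$ has the sign of $f_0$. The implicit function theorem now gives (b).

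For (c), let $f\in U$. Up to a factor as close to $1$ as we wish, a mistake at $(z,t)$ costs $\frac12p(z)|\nabla f_0(z)|\,|t-\tau_f(z)|\,dt\,dz$. To the same precision, $Q(\tau)$ equals
$$L(\tau)=\frac14\int_\Gamma p\,|\nabla f_0|\,(\tau-\tau_f)^2dz .$$
Integrating the cost between $\tau_f$ and $\tau_g$ proves the upper bound.

For an arbitrary classifier, let $\tau^\circ(z)$ be $-t_0$ plus the length of the part of the fiber over $z$ that is classified negative. On that fiber, a set of length at least $|\tau^\circ-\tau_f|$ lying on one side of $\tau_f$ is misclassified. The integral of $|t-\tau_f|$ over this set is at least $(\tau^\circ-\tau_f)^2/2$. So $\mathcal E\ge L(\tau^\circ)$ to the same precision.

Let $\hat\tau$ be the projection of $\tau^\circ$ onto the closed convex set $\mathcal T$ in $L^2(p|\nabla f_0|dz)$. It depends only on the classifier. Since $\tau_f\in\mathcal T$, we have $L(\hat\tau)\le L(\tau^\circ)$. ∎

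### C. Proof of Theorems 1 and 4

For a continuous $\psi:\mathbb T\to[1/2,3/2]$ and measures $q,q'$, put
$$\Psi(q,q')=(1+\gamma)\int\psi^{\gamma/(1+\gamma)}dq-\gamma\int\psi\,dq'.$$

**Lemma 4.** *Fix $f_0\in\mathcal R$, $\psi$ and $\varepsilon>0$. If $\eta$ in Lemma 3 is small enough, then for all large $k$, all $\tau\in\mathcal T$ and all measures $\mu$ on $\mathbb T$ of mass at most $k$,*
$$k^\gamma\int v_\mu\,dP_\tau\ge c(f_0)\big(\Psi(q_{f_0},4\mu/k)-\varepsilon\big).$$

**Proof.** We insert explicit test functions into (6).

*The profile.* The function $\Theta$ is homogeneous of degree $-(2\nu+m)$. Hence $(2\pi)^{-m}\int\Theta/(1+u\Theta)=C_0u^{-\gamma}$. Differentiating at $u=1$ gives $(2\pi)^{-m}\int\Theta^2/(1+\Theta)^2=\gamma C_0$.

Write $\xi=(\omega,\xi_d)$ and consider $\hat H(\xi)=|\xi|^{-2\nu-d}/(1+\Theta(\omega))$. Integration over $\xi_d$ shows that $H(0)=C_0$ and $\|H\|_*^2=(1-\gamma)C_0$. Every slice $H(\cdot,t)$ has Fourier transform bounded in modulus by $\Theta/(1+\Theta)$, so $\int H(w,t)^2dw\le\gamma C_0$ for all $t$.

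Multiply $\hat H$ by a smooth even cutoff with values in $[0,1]$ and compact support in $\{\omega\ne0\}$. Then cut off the resulting Schwartz function in space. For any $\varepsilon'>0$, this gives a real $H\in C_c^\infty$, radial in $w$, with
$$2H(0)-\|H\|_*^2\ge(1+\gamma)C_0-\varepsilon',\qquad\sup_t\int H(w,t)^2dw\le\gamma C_0+\varepsilon'. \tag{9}$$

*The test functions.* Write $a=a_{f_0}$. For $z\in\Gamma$, let
$$u(z)=\frac k4q_{f_0}(z)\psi(z)^{-1/(1+\gamma)},\qquad\ell(z)=u(z)^{-b_*},\qquad h_z(y)=\ell(z)^{2\nu}H\Big(\frac{R_z(y-x_\tau(z))}{\ell(z)}\Big),$$
where $R_z$ rotates the normal of $\Gamma$ at $z$ to the last axis. With $D_k=4c(f_0)k^{-1-\gamma}/C_0$, Eqn. (3) gives
$$a\ell^{4\nu+m}=D_k\psi,\qquad\int_\Gamma a\ell^{2\nu}dz=\frac{kD_k}4\int\psi^{\gamma/(1+\gamma)}dq_{f_0}.$$
By (7) and (9),
$$\int_\Gamma a\,\big(2h_z(x_\tau(z))-\|h_z\|^2\big)dz\ge\big((1+\gamma)C_0-\varepsilon'-o(1)\big)\frac{kD_k}4\int\psi^{\gamma/(1+\gamma)}dq_{f_0}. \tag{10}$$

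*The effect of one query.* Fix $y\in\mathbb T$ and suppose that $h_{z_0}(y)\ne0$ for some $z_0$. By Lemma 3(a), every $z$ with $h_z(y)\ne0$ is within $C\ell(z_0)$ of $z_0$ for large $k$, with $C$ independent of $\eta$. Parametrize these points by their projections $\ell(z_0)w$ on the tangent plane at $z_0$. Then
$$R_{z_0}\big(x_\tau(z)-x_\tau(z_0)\big)/\ell(z_0)=(w,0)+O(\eta)+o(1).$$
On this patch, $a$, $\ell$, the normal and the Jacobian are constant up to relative error $o(1)$. Also $|y-z_0|\le\eta+o(1)$. Since $H$ is Lipschitz with compact support, (9) implies that for small $\eta$ and large $k$,
$$\int_\Gamma a(z)h_z(y)^2dz\le D_k\big(\gamma C_0\psi(y)+3\varepsilon'\big). \tag{11}$$
This is trivial when no such $z_0$ exists, so it holds for every $y$.

Use $h_z$ in (6) at the point $x_\tau(z)$, and subtract the $\mu$-integral of (11) from (10). Since $C_0kD_k/4=c(f_0)k^{-\gamma}$, the lemma follows for small $\varepsilon'$. ∎

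**Proof of Theorems 1 and 4.** Fix $\psi$ and $\varepsilon$. Given $f_0\in\mathcal R$, take $\eta$ small and let $\hat\tau$ be as in Lemma 3(c). Apply Lemma 1 with $P=P_{\hat\tau}$, $T=k/\log k$ and $u=\varepsilon c(f_0)k^{-\gamma}$. Then $Tu\to\infty$, because $\gamma<1$. The measure $4(\mu_{\mathcal D}+TP)/k$ differs from $\hat q_k$ by a measure of mass $o(1)$. By Lemma 4,
$$\Pr\Big(k^\gamma Q(\hat\tau)<c(f_0)\big(\Psi(q_{f_0},\hat q_k)-3\varepsilon\big)\ \Big|\ \mathcal D\Big)\to0\quad\text{uniformly in }\mathcal D. \tag{12}$$
The same holds for any element of $\mathcal T$ determined by $\mathcal D$.

For small $\eta$, Lemma 3 shows that w.h.p. on $\{f\in U\}$,
$$k^\gamma\mathcal E\ge c(f)\big(\Psi(q_f,\hat q_k)-4\varepsilon\big). \tag{13}$$
Since $C^1$ is separable, countably many such balls $U$ cover $\mathcal R$. Hence (13) holds w.h.p. on $\mathcal R$. Taking $\psi=1$ gives $\Psi=1$, and Theorem 1 follows as $\varepsilon\to0$.

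For Theorem 4, take $\psi=1-s\varphi$, where $\varphi$ is continuous, $|\varphi|\le1$ and $0<s\le1/2$. Taylor's theorem gives
$$\Psi(q_f,\hat q_k)\ge1+\gamma s\int\varphi\,d(\hat q_k-q_f)-s^2 .$$
If $k^\gamma\mathcal E\to c(f)$, then (13) forces $\int\varphi\,d(\hat q_k-q_f)\le s/\gamma+o_P(1)$. Let $s\to0$, and repeat with $-\varphi$. ∎

### D. Proof of Theorem 3

It suffices to work on $\{f\in U\}$ for one ball $U$ from Lemma 3. Put $\rho_t=k^{-b_t}$, which is nonincreasing in $t$. Let $N_t(x,\rho)$ count the queries of the first $t$ batches within distance $\rho$ of $x$. Draw $z$ uniformly from $\Gamma$, independently of everything else, and let $X=x_{\tau_f}(z)$. We claim that for each fixed $R\ge1$,
$$N_t(X,R\rho_t)=O_P(\rho_t^{-2\nu}). \tag{14}$$

This is trivial for $t=0$. Assume it for $t-1$, and fix $B>0$. Call a query $x$ of batch $t$ *fresh* if $N_{t-1}(x,\rho_{t-1})\le B\rho_{t-1}^{-2\nu}$. The batch and its fresh queries are determined by the earlier data. By Lemma 1 and (8), at a fresh query the conditional standard deviation of $f(x)$ given those data is at least $c_B\rho_{t-1}^\nu$. By log-concavity, its conditional density is at most $\rho_{t-1}^{-\nu}/c_B$.

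If $f\in U$ and $|x-X|\le R\rho_t$, then $|f(x)|\le C\rho_t$ and $z$ lies within $C\rho_t$ of a point determined by $x$ and $f$. The latter event has probability at most $C\rho_t^m$. So the expected number of fresh queries within $R\rho_t$ of $X$, on $\{f\in U\}$, is at most
$$Ck\rho_t^m\min\{1,\ \rho_t\rho_{t-1}^{-\nu}\}\le C\rho_t^{-2\nu},$$
where the inequality follows from (4).

Now suppose that $N_{t-1}(X,(R+1)\rho_{t-1})\le B\rho_{t-1}^{-2\nu}$. Then every query of batch $t$ within $R\rho_t$ of $X$ is fresh, and earlier batches contribute at most $B\rho_t^{-2\nu}$ queries there. By induction, this supposition fails with arbitrarily small probability when $B$ is large. This proves (14).

Write $\rho=\rho_r$. By (14) and Markov's inequality, there is a $B$ such that, outside an event of probability $\varepsilon$, at least three quarters of $\Gamma$ satisfies $N_r(x_{\tau_f}(z),2\rho)\le B\rho^{-2\nu}$.

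Suppose in addition that $Q(\hat\tau)\le\rho^{2\nu}$. By Lemma 3(b), $|\hat\tau-\tau_f|\le\rho$ outside a fraction $O(\rho^{2\nu-2})=o(1)$ of $\Gamma$. Then the following event holds:
$$E=\{N_r(x_{\hat\tau}(z),\rho)\le B\rho^{-2\nu}\text{ on at least half of }\Gamma\}.$$
This event is determined by $\mathcal D$.

Take $P=P_{\hat\tau}$ and $T=\rho^{-2\nu-m}$. The measure $TP$ gives mass $O(\rho^{-2\nu})$ to each ball of radius $\rho$. On $E$, (8) therefore gives $\int v_{\mu_{\mathcal D}+TP}\,dP\ge2c\rho^{2\nu}$ for some $c\in(0,1)$. Lemma 1 yields
$$\Pr\big(E,\ Q(\hat\tau)\le c\rho^{2\nu}\big)\le\exp(-c\rho^{-m}/2)\to0 .$$
Hence $\limsup\Pr(f\in U,\ Q(\hat\tau)\le c\rho^{2\nu})\le\varepsilon$, and Lemma 3(c) completes the proof. ∎

### E. Proof of Proposition 1

Conjugate by $M^{-1/2}$, putting $\phi_x=\frac12M^{-1/2}K_x$ and $W=M^{-1/2}I_pM^{-1/2}$. After $j$ greedy steps, let
$$M_j=j\delta\,\mathrm{Id}+\sum_{i\le j}\phi_{x_i}\otimes\phi_{x_i},\qquad J_j=\operatorname{tr}(M_j^{-1}W).$$
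The criterion equals $jJ_j$. Fix $q$, and put $B=\delta\,\mathrm{Id}+\int\phi_x\otimes\phi_x\,dq$ and $\varrho=\operatorname{tr}(B^{-1}W)$.

For $j\ge1$, let $N=M_j+\delta\,\mathrm{Id}$ and $J'=\operatorname{tr}(N^{-1}W)$. Since $N$ and $M_j$ commute, $J_j-J'\ge\delta\operatorname{tr}(N^{-1}WN^{-1})$. Also $\langle\phi_x,N^{-1}\phi_x\rangle\le\Lambda n/(j+1)$. The greedy point does at least as well as a point drawn from $q$, so the Sherman–Morrison formula gives
$$J'-J_{j+1}\ge\frac{\int\langle\phi_x,N^{-1}WN^{-1}\phi_x\rangle\,dq}{1+\Lambda n/(j+1)}.$$
Adding the two bounds and applying the Cauchy–Schwarz inequality for traces,
$$J_j-J_{j+1}\ge\frac{\operatorname{tr}(N^{-1}WN^{-1}B)}{1+\Lambda n/(j+1)}\ge\frac{J'^2}{\varrho\,(1+\Lambda n/(j+1))}.$$
We have $J'\ge J_{j+1}$. We also have $J'\ge jJ_j/(j+1)$, because $N\preceq(1+1/j)M_j$. Therefore
$$\frac1{J_{j+1}}-\frac1{J_j}\ge\frac{j}{\varrho\,(j+1+\Lambda n)}.$$
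Summing over $j=1,\dots,n-1$ proves the proposition. ∎

### F. Proof of Theorem 2

**Step 1: the grids.** Let $G$ be the grid at scale $\ell$ around $A$. We show that for $h\in\mathcal H$ and $x$ within distance $\ell$ of $A$,
$$h(x)^2+\ell^2|\nabla h(x)|^2\le C\ell^{2\nu}\Big(\|h\|^2+\sum_{y\in G}h(y)^2\Big). \tag{15}$$
Let $J=\lfloor\nu\rfloor+1$, and let $\Pi$ be tensor-product Lagrange interpolation at the nodes of the cube containing $x$. It reproduces polynomials of degree less than $J$. For $\chi(y)=e^{i\xi\cdot y}$, Taylor's theorem gives
$$|(\chi-\Pi\chi)(x)|+\ell|\nabla(\chi-\Pi\chi)(x)|\le C\min\{(\ell|\xi|)^J,\ \ell|\xi|\}.$$
Since $1<\nu<J$, the squares of these bounds at $\xi=2\pi j$, weighted by $\lambda_j$, sum to $O(\ell^{2\nu})$. By Cauchy–Schwarz, the same expression for $h-\Pi h$ is at most $C\ell^\nu\|h\|$. Finally, $|\Pi h|+\ell|\nabla\Pi h|$ is at most a constant times the largest value of $|h|$ at a node, and each node occurs at least $\ell^{-2\nu}$ times. This proves (15).

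**Step 2: locating the boundary.** Let $t\le u\le r$, and let $\mathcal D_u$ be the data after batch $u$. Consider the event that $G_t$ was not replaced by $\emptyset$. We have $\mathbb E[2+2\cosh\|f\|_\infty\mid\mathcal D_u]=O_P(1)$. Lemma 2 and (15) therefore give
$$\sup_{x\in A_{t-1}}\operatorname{Var}(f(x)\mid\mathcal D_u)=O_P(\ell_t^{2\nu}).$$
Jensen's inequality gives $\|\hat f_u\|_{C^{1,\alpha}}=O_P(1)$. Apply the log-concave tail bound on a $(1/k)$-net of $A_{t-1}$ with $O(k^d)$ points, and extend by Lipschitz continuity. This yields $\sup_{A_{t-1}}|\hat f_u-f|=O_P(\ell_t^\nu\log k)$. So w.h.p.
$$|\hat f_u-f|\le e_t/2\ \text{ on }A_{t-1},\qquad A_t\subset\{|f|\le2e_t\}. \tag{16}$$

The first grid has $o(k)$ points and covers $\mathbb T$. Interpolating between the sup norm and the $C^{1,\alpha}$ norm, we obtain for every $u\ge1$, without assuming regularity,
$$\|\hat f_u-f\|_{C^1}=o_P(1),\qquad\sup_x\operatorname{Var}(f(x)\mid\mathcal D_u)=o_P(1). \tag{17}$$

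Now let $f$ be regular and $t\ge2$. If (16) holds for $t-1$, then $A_{t-1}$ lies within $O_P(e_{t-1})$ of the compact hypersurface $\Gamma_f$. By (4) and $\nu+d>3$,
$$|G_t|=O_P\big((e_{t-1}+\ell_t)\,\ell_t^{-2\nu-d}\big)=O_P(k/\log k).$$
By induction, w.h.p. no grid is replaced, (16) holds for all $t\le u\le r$, and $n=(1-o_P(1))k$.

Suppose that $f(x)\hat f_u(x)\le0$ and $x\in A_{t-1}$, with $t\le u$. Then $|f(x)|\le e_t/2$, so $|\hat f_t(x)|\le e_t$ and $x\in A_t$. Hence
$$\{f\hat f_u\le0\}\subset A_u\subset\{|f|\le2e_u\}. \tag{18}$$
Taking $u=r$ gives $\mathcal E=O_P(e_r^2)$, which is the first claim of the theorem.

From now on, let $r>r_0$ and $\ell_*=k^{-b_*}$, so that $\ell_*^{2\nu}=k^{-\gamma}$. By (5), $\ell_r\asymp\ell_*\log k$ and $e_{r-1}\le\ell_*k^{-c}$ for large $k$. By (17) and (18), w.h.p. $g=\hat f_{r-1}$ is regular and $\Gamma_g\subset A_{r-1}$.

**Step 3: a good continuous design.** Let $\mu=\frac n4q_g$ and $M'=M+\int K_y\otimes K_y\,d\mu(y)$. We show that, uniformly in $x\in\Gamma_g$,
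$$\langle K_x,M'^{-1}K_x\rangle\le(C_0+o_P(1))\,\big(kq_g(x)/4\big)^{-\gamma}. \tag{19}$$

Fix $\varepsilon>0$. Choose a real radial $\hat\kappa\in C_c^\infty(\mathbb R^m)$, equal to $1$ near the origin, such that
$$V_1=\frac1{(2\pi)^m}\int\Theta\,|1-\hat\kappa|^2,\qquad V_2=\frac1{(2\pi)^m}\int|\hat\kappa|^2$$
satisfy $V_1+V_2\le C_0+\varepsilon$. This is possible because $\Theta/(1+\Theta)$ gives exactly $C_0$, and it can be modified near $0$ and $\infty$ at arbitrarily small cost.

Put $\ell=(kq_g(x)/4)^{-b_*}$, which is of order $\ell_*$. On the tangent plane of $\Gamma_g$ at $x$, define $\kappa_\ell(w)=\ell^{-m}\kappa(w/\ell)$. Let $h$ satisfy $\langle h,M'h\rangle\le1$. Cauchy–Schwarz in the Fourier basis and convergence of Riemann sums give
$$\Big|h(x)-\int\kappa_\ell(w)h(x+w)\,dw\Big|\le(1+o_P(1))\,\ell^\nu\sqrt{V_1}\,\|h\|. \tag{20}$$

The part of the integral with $|w|>\ell^{1-\alpha/4}$ is $o(\ell^\nu)$, because $h$ is bounded and $\kappa$ is a Schwartz function. Over the remaining disc, $\Gamma_g$ is a graph of height $O_P(|w|^{1+\alpha})=O_P(\ell^{1+\alpha/2})$. By (15), moving the evaluation points from the disc onto this graph changes the integral by $O_P(\ell^{1+\alpha/2}\ell_r^{\nu-1})=o_P(\ell^\nu)$.

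On the graph, $\mu$ has density $(1+o_P(1))\ell^{-2\nu-m}$. By Cauchy–Schwarz, the moved integral has absolute value at most $(1+o_P(1))\,\ell^\nu\sqrt{V_2}\,(\int h^2d\mu)^{1/2}$. Combining this with (20) and $\|h\|^2+\int h^2d\mu\le1$,
$$h(x)^2\le(V_1+V_2+o_P(1))\,\ell^{2\nu}.$$
All estimates are uniform in $h$ and $x$. Taking the supremum over $h$ and letting $\varepsilon\to0$ proves (19).

**Step 4: the greedy batch.** Integrating (19) against $P_g$ gives $\operatorname{tr}(M'^{-1}I_p)\le(c(g)+o_P(1))k^{-\gamma}$. By (17) and Lemma 3(b), $c(g)=c(f)+o_P(1)$. By (15), Proposition 1 applies with $\Lambda=O(\ell_r^{2\nu})=o(1)$. Since $M'=nI_q$ for $q=q_g$,
$$\operatorname{tr}\Big(\Big(M+\frac14\sum_{x\in S}K_x\otimes K_x\Big)^{-1}I_p\Big)\le(c(f)+o_P(1))k^{-\gamma}.$$

All points of the last batch lie within $O(\ell_r)$ of $A_{r-1}$. By (16) and (17), the posterior mean and variance of $f$ at these points are uniformly $o_P(1)$. The log-concave tail bound then shows that their weights in Lemma 2 are uniformly $\frac14-o_P(1)$. Discarding the contribution of the earlier batches in that lemma, we obtain
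$$\int\operatorname{Var}(f(x)\mid\mathcal D)\,dP_g(x)\le(c(f)+o_P(1))k^{-\gamma}. \tag{21}$$

**Step 5: the classification error.** Fix a small $\varepsilon>0$. For each center in $\mathcal R$, take the ball of Lemma 3 with $\eta\le\varepsilon$ small enough for Lemma 4 with $\psi=1$. Choose finitely many of these balls $U_i$, with centers $f_i$, such that the concentric balls $U_i'$ of half the radius cover $\mathcal R$ up to probability $\varepsilon$.

Let $E_i$ be the event that $i$ is the first index with $\hat f_r\in U_i'$. These events are disjoint and determined by $\mathcal D$. By (17), they cover $\{f\in\mathcal R\}$ up to probability $\varepsilon+o(1)$, and w.h.p. on $E_i$ both $f$ and $g$ lie in $U_i$.

Work on $E_i$ in the coordinates of $U_i$, and put $\tau=\tau_{\hat f_r}$. By (18), the zero sets of $g$ and $\hat f_r$ both lie in $\{|f|\le2e_{r-1}\}$. Thus $|\tau-\tau_g|\le Ce_{r-1}$ by Lemma 3(b). Lemma 2 and the gradient bound in (15) show that the posterior standard deviation of $f(x_\tau(z))-f(x_{\tau_g}(z))$ is
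$$O_P(e_{r-1}\ell_r^{\nu-1})=o_P(k^{-\gamma/2}),$$
uniformly in $z$. This is where we need the strict inequality $r>r_0$.

The posterior mean of $f(x_\tau(z))$ is zero. Let $Y=k^\gamma Q(\tau)/c(f_i)$. The triangle inequality in $L^2$, together with (21) and Lemma 3(b), gives
$$\mathbb E[Y\mid\mathcal D]\le1+C\varepsilon\qquad\text{w.h.p. on }E_i,$$
with an absolute constant $C$. By (12), $\Pr(Y<1-3\varepsilon\mid\mathcal D)\to0$ uniformly on $E_i$. Since $Y\ge0$, these two facts imply $\mathbb E[(Y-1+3\varepsilon)_+\mid\mathcal D]\le C\varepsilon+o(1)$. Hence, w.h.p. on $E_i$,
$$\Pr(Y>1+\sqrt\varepsilon\mid\mathcal D)\le C\sqrt\varepsilon+o(1).$$
Summing over the disjoint events $E_i$ and applying Lemma 3(b) and (c), we conclude that
$$\limsup_{k\to\infty}\Pr\big(f\in\mathcal R,\ k^\gamma\mathcal E>(1+C\sqrt\varepsilon)\,c(f)\big)\le C\sqrt\varepsilon .$$
Since $\varepsilon$ is arbitrary, this bound and Theorem 1 prove Theorem 2. ∎
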